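# Recycler les valeurs rejetées au-delà de la rao-blackwellisation : un seuil exact

Claude

*Autonomous unpublished manuscript*

Statistiques/*Statistics*

**Résumé** – Nous construisons, en temps linéaire, une pondération sans biais de l'échantillon d'acceptation-rejet qui domine la moyenne empirique pour toute fonction de carré intégrable et atteint la variance de Rao–Blackwell à $O(n^{-2})$ près. Un critère d'intégrabilité détermine ensuite si une pondération régulière peut faire mieux au premier ordre sans perdre cette domination.

# Recycling rejected values beyond Rao–Blackwellisation: a sharp threshold

**Abstract** – *For an accept-reject sample with $n$ accepted values, we give unbiased weights, computed in linear time, whose variance never exceeds that of the sample mean for any square integrable function, and exceeds the Rao–Blackwell variance by at most $O(n^{-2})$. We then find the best first-order variance compatible with such domination, among weightings that remain unbiased under small perturbations of the proposal. Let $f$ be the target and $\omega$ the acceptance function. If $\mathbb E_f[1/(1-\omega)]$ is infinite, the Rao–Blackwell variance cannot be improved to first order. If it is finite, linear-time weights, with one tuning constant depending on the sampler, dominate at every sample size and asymptotically reach the efficiency bound, which is in general strictly smaller. For a tight envelope with isolated quadratic contacts, the second case begins in dimension three.*

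**Version française abrégée.** — L'inégalité de variance de Casella et Robert [3] n'est établie que pour les fonctions d'intégrale nulle sous $f$, et elle peut être fausse pour les autres. La proposition 2.2 fournit un estimateur de même ordre de coût qui la vérifie pour toute fonction de carré intégrable, conditionnellement au nombre de rejets, avec un gain explicite.

Le théorème 3.1 donne le gain maximal, au premier ordre, parmi les pondérations dominantes et régulières, c'est-à-dire restant sans biais sous de petites perturbations de la loi instrumentale. Si $1/(1-\omega)$ n'est pas intégrable sous $f$, ce gain est celui de la rao-blackwellisation. Sinon, une pondération convenablement réglée atteint asymptotiquement la borne d'efficacité. Dans un exemple gaussien en dimension quatre, sa variance limite est plus de cinq fois inférieure à celle de l'estimateur de Rao–Blackwell.

## 1. The Accept–Reject Sample.–

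Let $f\le Mg$ be densities on $\mathbb R^k$, and put
$$\rho=1/M,\qquad \omega=f/(Mg),\qquad r=(g-\rho f)/(1-\rho).$$
Throughout, we assume that $f\ne g$ and $P_f(\omega<1)>0$, and we call such a triple $(f,g,M)$ a *problem*. Independent pairs $(z_i,u_i)\sim g\otimes\mathcal U([0,1])$ are drawn until $n$ of them satisfy $u_i\le\omega(z_i)$. This produces accepted values $x_1,\dots,x_n$ and rejected values $y_1,\dots,y_t$, and we write $N=n+t$. Every integrand $h$ satisfies $\mathbb E_f[h^2]<\infty$, with $I=\mathbb E_f[h]$ and $\sigma^2=\mathrm{var}_f(h)$. The mean $\delta^{AR}$ of the $h(x_i)$ has variance $\sigma^2/n$.

Proposition 2.1 of Casella and Robert [3] states that, given $t$,
$$\delta^{IAR}=\frac1n\Big(h(x_n)+\sum_{i<N}\frac{(n-1)f(z_i)}{(n-1)f(z_i)+t\,r(z_i)}\,h(z_i)\Big)$$
has variance at most $\sigma^2/n$ for every $h$. The proof treats $I=0$, and the general case does not reduce to that one, because the weights need not add up to one. In the Student example of [3], with $h\equiv1$, $n\ge2$ and $t\ge1$, the variance of $\delta^{IAR}$ is positive whereas $\sigma^2=0$.

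Domination for all $h$ does hold for the Rao–Blackwell estimators of [4] and [10]. The weights of [4] have quadratic cost, which the algorithm of [13] reduces to $O(N\log^2N)$. Rescaled versions of $\delta^{IAR}$ are studied in [5]. Tan's likelihood estimator [12] is no worse than $\delta^{AR}$ asymptotically. With additional simulation, importance sampling can also be made unbiased without asymptotic loss [6]. This note determines how much variance can be removed when exact unbiasedness and finite-sample domination for every $h$ are both required.

If $x_l=z_i$, write $\tilde u_l=u_i/\omega(z_i)$. The following standard fact is obtained by conditioning on the sequence of decisions.

**Lemma 1.1.** – *The pairs $(x_l,\tilde u_l)$ are i.i.d. with law $f\otimes\mathcal U([0,1])$, and are independent of $(t,y_1,\dots,y_t)$. The variable $t$ is negative binomial, with mean $t_0=n(1-\rho)/\rho$ and variance $t_0+t_0^2/n$. Given $t$, the $y_j$ are i.i.d. with density $r$.*

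We treat two settings together.

- **(C)** As in [3], all moments are conditional on $t$, and $\rho$ is known. We take $t\ge1$ (if $t=0$, use $\delta^{AR}$) and set $\bar t=t$.
- **(U)** Moments are unconditional, and $\bar t=t_0$. Our estimators will not use $\rho$ in this setting.

With $\gamma=t_0/\bar t$, define
$$p=\frac{nf}{nf+\bar t\,r}=\frac{\gamma\omega}{\gamma\omega+1-\omega},\qquad q=1-p,\qquad d=\mathbb E_f[q]>0,\qquad \nu=\frac{qf}{d}.$$
Thus $p=\omega$ in (U), and $\bar t\,rp=nfq=nd\,\nu$ in both settings. Since $p-n/(n+\bar t)$ has the sign of $f-r$, we have $\mathbb E_f[p]>\mathbb E_r[p]$. Put
$$\kappa=1\ \text{ in (U)},\qquad \kappa=1-(1+n/t)\,d=\mathbb E_f[p]-\mathbb E_r[p]\ \text{ in (C)},$$
so that $0<\kappa\le1$. Finally, let
$$\beta=\mathbb E_\nu[h],\qquad a=\beta-I,\qquad v=\mathrm{var}_\nu(h),$$
$$V_R=\sigma^2-dv,\qquad V_E=V_R-da^2/\kappa .$$

The constant $V_R$ will turn out to be the first-order Rao–Blackwell variance. The constant $V_E$ is the classical efficiency benchmark. In (U) it equals $\mathbb E_f[\omega(h-I)^2]$, the asymptotic variance of self-normalised importance sampling. In (C) it corresponds to mixture importance sampling with the best control variate (see [9], [11]). The two constants differ unless $h$ and $q$ are uncorrelated under $f$.

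For a function $\varphi$, write $S(\varphi)=\sum_{i\le n}\varphi(x_i)$, $T(\varphi)=\sum_{i\le N}\varphi(z_i)$ and
$$C(\varphi)=T(p\varphi)-S(\varphi)=\sum_{j\le t}(p\varphi)(y_j)-\sum_{i\le n}(q\varphi)(x_i).$$
That $C(\varphi)$ has mean zero is the identity underlying bridge sampling [8].

**Lemma 1.2.** – *For $\varphi\in L^2(f)$, we have $\mathbb E[C(\varphi)]=0$ and*
$$\mathbb E[C(\varphi)^2]=nd\{\mathrm{var}_\nu(\varphi)+\kappa(\mathbb E_\nu\varphi)^2\}\le n\,\mathbb E_f[q\varphi^2],\tag{1.1}$$
$$\mathrm{cov}(S(h),C(\varphi))=-nd\{\mathrm{cov}_\nu(h,\varphi)+a\,\mathbb E_\nu\varphi\}.\tag{1.2}$$
*Hence $R(\varphi)=n^{-1}\mathrm{var}(S(h)+C(\varphi))$ satisfies*
$$\begin{aligned}R(\varphi)&=V_R+d\{\mathrm{var}_\nu(h-\varphi)+\kappa(\mathbb E_\nu\varphi)^2-2a\,\mathbb E_\nu\varphi\}\\&=V_E+d\{\mathrm{var}_\nu(h-\varphi)+\kappa(\mathbb E_\nu\varphi-a/\kappa)^2\}.\end{aligned}\tag{1.3}$$

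*Proof.* – The two sums in $C(\varphi)$ are independent, and both have mean $nd\,\mathbb E_\nu\varphi$. Their variances are
$$n\mathbb E_f[pq\varphi^2]+\frac{\mathrm{var}(t)-\bar t}{\bar t^{\,2}}\,(nd\,\mathbb E_\nu\varphi)^2\qquad\text{and}\qquad n\mathbb E_f[q^2\varphi^2]-n(d\,\mathbb E_\nu\varphi)^2 .$$
The fraction equals $-1/t$ in (C) and $1/n$ in (U), and adding the two variances gives (1.1). The covariance in (1.2) is $-n\mathbb E_f[(h-I)q\varphi]$. Expanding the variance gives (1.3). ∎

Put $\varphi_R=h-\beta$ and $\varphi_E=h-\beta+a/\kappa$. For $*\in\{R,E\}$, the variable $T(p\varphi_*)$ differs from $S(h)+C(\varphi_*)$ by a constant. By Lemma 1.2, its variance and its covariance with $S(h)$ both equal $nV_*$. Therefore, for any square integrable estimator $\delta$,
$$\mathrm{cov}\big(n\delta-S(h),\,T(p\varphi_*)\big)=0\quad\Longrightarrow\quad n\,\mathrm{var}(\delta)\ge V_*.\tag{1.4}$$

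Let $\delta^{RB}$ denote the conditional expectation of $\delta^{AR}$ given any $\sigma$-field that determines the unordered sample $\{z_1,\dots,z_N\}$. Since $T(p\varphi_R)$ is measurable for that $\sigma$-field, (1.4) gives
$$n\,\mathrm{var}(\delta^{RB})\ge V_R.\tag{1.5}$$

## 2. Domination for Every Integrand.–

The functions $\varphi_R$ and $\varphi_E$ involve unknown constants. We estimate them on cyclic windows, in the spirit of the splitting scheme of Avramidis and Wilson [1]. Let
$$m=\lceil n/2\rceil,\qquad L=m-1,\qquad W_i=\{i+1,\dots,i+L\}\pmod n .$$
Consider random functions $\varphi_i=c_ih-\sum_{l\in W_i}c_{il}h(x_l)$. Their coefficients are bounded, do not depend on $h$, and are computed from $(x_l,\tilde u_l)_{l\in W_i}$ by the same formula for every $i$. With $\bar\varphi=n^{-1}\sum_i\varphi_i$, set
$$\delta=\delta^{AR}+\frac1n\Big(\sum_{j\le t}p(y_j)\bar\varphi(y_j)-\sum_{i\le n}q(x_i)\varphi_i(x_i)\Big).\tag{2.1}$$

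**Lemma 2.1.** – *In both settings, the estimator (2.1) is unbiased and $n\,\mathrm{var}(\delta)\le\mathbb E[R(\varphi_1)]$.*

*Proof.* – Let $\mathcal F$ be generated by the pairs $(x_l,\tilde u_l)$. Given $\mathcal F$, the sum over $j$ has mean $n\mathbb E_f[q\bar\varphi]$. Hence
$$\mathbb E[n\delta\mid\mathcal F]-nI=\sum_i\xi_i,\qquad \xi_i=h(x_i)-I-q(x_i)\varphi_i(x_i)+\mathbb E_f[q\varphi_i].$$
Since $i\notin W_i$, the variable $\xi_i$ has mean zero given all pairs but the $i$th. This proves unbiasedness.

For $i\ne l$, the relations $i\in W_l$ and $l\in W_i$ cannot both hold, because $2L<n$. If, say, $i\notin W_l$, then $\xi_l$ does not involve the $i$th pair, so $\mathbb E[\xi_i\xi_l]=0$. Thus
$$\mathrm{var}\big(\mathbb E[n\delta\mid\mathcal F]\big)=n\,\mathbb E[\mathrm{var}_f(h-q\varphi_1)].$$
The quadratic form $B(\varphi)=\mathrm{var}\big(\sum_j(p\varphi)(y_j)\big)$ is convex, so
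$$\mathbb E[\mathrm{var}(n\delta\mid\mathcal F)]=\mathbb E[B(\bar\varphi)]\le\mathbb E[B(\varphi_1)].$$
It remains to add the last two displays and use $nR(\varphi)=n\,\mathrm{var}_f(h-q\varphi)+B(\varphi)$. ∎

Fix $\varepsilon\in(0,1]$ and put $\alpha=\min(1,q/\varepsilon)$. We pass the accepted values through a second accept-reject step, using the uniforms already available:
$$K_i=\{l\in W_i:\tilde u_l\le\alpha(x_l)\},\qquad J_i=|K_i|,\qquad \varphi_i^{\varepsilon}(z)=\frac{\sum_{l\in K_i}\{h(z)-h(x_l)\}}{J_i+1/\varepsilon}.\tag{2.2}$$
Let $\delta_\varepsilon$ be the corresponding estimator (2.1). Its weights add up to one, although some may be negative. Both $J_i$ and $\sum_{l\in K_i}h(x_l)$ are sliding sums, and $\bar\varphi$ is an affine function of $h$. So $\delta_\varepsilon$ costs $O(n+t)$ operations, with no new simulation or density evaluation.

Let $\bar\alpha=\mathbb E_f[\alpha]\ge d$, let $\nu_\varepsilon=\alpha f/\bar\alpha$, and put
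$$\mu=\mathbb E_{\nu_\varepsilon}[h]-I,\qquad e=\mathbb E\Big[\frac{\varepsilon J_1}{1+\varepsilon J_1}\Big].$$
As $J_1$ is binomial $\mathcal B(L,\bar\alpha)$,
$$1-e\le\frac1\varepsilon\,\mathbb E\Big[\frac1{1+J_1}\Big]=\frac{1-(1-\bar\alpha)^m}{\varepsilon m\bar\alpha}\le\frac1{\varepsilon md}.\tag{2.3}$$

**Proposition 2.2.** – *In both settings, for every $n$ and $h$, the estimator $\delta_\varepsilon$ is unbiased and*
$$n\,\mathrm{var}(\delta_\varepsilon)\le\sigma^2-d\,e\,(v+a^2-\mu^2).\tag{2.4}$$

*(i) For every problem,*
$$n\,\mathrm{var}(\delta_1)\le V_R+v\,\frac{1-(1-d)^m}{m}\le\sigma^2,$$
*and the last inequality is strict if $n\ge3$ and $v>0$. Moreover, $\mathrm{var}(\delta_1)\le\mathrm{var}(\delta^{RB})+2v/n^2$.*

*(ii) If $q\ge\varepsilon$, which in (U) means $\omega\le1-\varepsilon$, then*
$$n\,\mathrm{var}(\delta_\varepsilon)\le\sigma^2-\frac{\varepsilon L}{1+\varepsilon L}\,d(v+a^2).$$
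*In that case $\mathrm{var}(\delta_\varepsilon)<\mathrm{var}(\delta^{RB})$ as soon as $\varepsilon La^2>v$.*

*Proof.* – Since $\alpha\le q/\varepsilon$ and $\bar\alpha\ge d$, we have $\nu_\varepsilon\le\nu/\varepsilon$. Therefore
$$\mathrm{var}_{\nu_\varepsilon}(h)\le\mathbb E_{\nu_\varepsilon}[(h-\beta)^2]\le v/\varepsilon.$$
Write $J=J_1$ and $c=\varepsilon J/(1+\varepsilon J)$. If $J\ge1$, then $\varphi_1^\varepsilon=c(h-b)$, where $b$ is the mean of the $h(x_l)$, $l\in K_1$. Given $K_1$, these $x_l$ are i.i.d. with density $\nu_\varepsilon$, so
$$\mathbb E[b\mid J]=I+\mu,\qquad c^2\,\mathrm{var}(b\mid J)\le\frac{c^2v}{\varepsilon J}=c(1-c)v.\tag{2.5}$$
Now $\mathbb E_\nu\varphi_1^\varepsilon=c(\beta-b)$. From (1.3), $\kappa\le1$ and $c^2\le c$,
$$\begin{aligned}\mathbb E[R(\varphi_1^\varepsilon)\mid J]&\le V_R+d\{(1-c)^2v+c(1-c)v+c(a-\mu)^2-2ca(a-\mu)\}\\&=\sigma^2-dc\,(v+a^2-\mu^2).\end{aligned}$$
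This also holds for $J=0$, since $R(0)=\sigma^2$. Lemma 2.1 now gives (2.4).

For $\varepsilon=1$ we have $\mu=a$ and $\bar\alpha=d$, so (i) follows from (2.3), Bernoulli's inequality and (1.5). If $q\ge\varepsilon$, then $\mu=0$ and $J=L$, which with (1.5) gives (ii). ∎

In setting (C), part (i) supplies the inequality sought in [3], for all $h$ and with an explicit gain.

## 3. Improving on the Rao–Blackwell Estimator.–

A *rule* is an estimator $\delta(h)=\sum_{i\le N}w_ih(z_i)$ whose weights are measurable functions of $(z_i,u_i)_{i\le N}$ and do not depend on $h$. It *dominates* if $\mathrm{var}(\delta(h))\le\mathrm{var}_f(h)/n$ for every $h$.

Lower bounds require that the weights do not already encode the integrals to be estimated. Following the model of Kong et al. [7], call a rule *regular* if, with its weight functions unchanged, it is unbiased for every $h$ when $(f,g)$ is replaced by
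$$\big((1+\tau\psi)f,\ (1+\tau\psi)g\big).$$
This is required for every bounded $\psi$ with $\mathbb E_f\psi=\mathbb E_r\psi=0$ and all $\tau$ in a neighbourhood of $0$. Such perturbations preserve $\omega$ and $\rho$. Hence any formula that uses only the output, the values $\omega(z_i)$ and $\rho$, and is unbiased in every problem, is regular.

In (U), call a rule *fully regular* if the same holds for all bounded $\psi$ with $\mathbb E_g\psi=0$, the function $\omega$ being kept fixed and the target renormalised. This is the natural class when $\rho$ is unknown. By Lemma 2.1, all rules constructed in this note are regular, and fully regular in (U).

**Theorem 3.1.** – *Let $D=\mathbb E_f[1/(1-\omega)]\in(0,\infty]$.*

*(a) If $D=\infty$, then in both settings and for every $n$, every regular dominating rule satisfies*
$$n\,\mathrm{var}(\delta(h))\ge V_R\qquad\text{for all }h.$$

*(b) If $D<\infty$, then in both settings there is a regular rule $\delta^E$, of cost $O(n+t)$, which dominates for every $n$ and satisfies*
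$$n\,\mathrm{var}(\delta^E(h))\le V_E+\eta_n(\sigma^2-V_E)\qquad\text{for all }h,\tag{3.1}$$
*where $\eta_n\to0$. The sequence $\eta_n$ and one tuning constant of $\delta^E$ depend on the problem, but not on $h$. In (U) the rule is fully regular. In (C), domination holds for every $t$, and (3.1) holds for $t_0/2\le t\le2t_0$, an event whose probability tends to one.*

*(c) Whatever the value of $D$, we have $n\,\mathrm{var}(\delta(h))\ge V_E$ for every regular rule in (C) and every fully regular rule in (U).*

Part (c) is the usual Cramér–Rao bound. Together with Proposition 2.2(i), the theorem shows that the best first-order variance of a dominating rule in these classes is $V_R$ if $D=\infty$ and $V_E$ if $D<\infty$. The strict gain over $\delta^{RB}$ in (b) concerns each $h$ with $a\neq0$, for large $n$. We do not claim that $\delta^E$ beats $\delta^{RB}$ for all $h$ at a fixed $n$.

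In the proofs of (a) and (c), write $\Delta(h)=n\delta(h)-S(h)$, which has mean zero.

*Proof of (c).* – We may assume that $\Delta(h)$ is square integrable. Under a perturbation $\psi$, the law of the output has density $\prod_{i\le N}(1+\tau\psi(z_i))$ with respect to the original law. This also holds in (C), because the perturbations allowed there preserve the law of $t$. Both $\delta$ and $\delta^{AR}$ remain unbiased, so
$$\mathbb E\Big[\Delta(h)\prod_{i\le N}(1+\tau\psi(z_i))\Big]=0$$
for small $\tau$. The derivative of the product is bounded by $N\|\psi\|_\infty(1+|\tau|\|\psi\|_\infty)^N$, which is square integrable for small $\tau$. Differentiating at $0$ gives
$$\mathbb E[\Delta(h)T(\psi)]=0.\tag{3.2}$$
The densities $f$ and $r$ are bounded by multiples of $g$, so $T$, $\mathbb E_f$ and $\mathbb E_r$ are continuous on $L^2(g)$. By density, (3.2) extends to all $\psi\in L^2(g)$ satisfying the same linear constraints. Also, $p\varphi\in L^2(g)$ whenever $\varphi\in L^2(f)$, since $p\le\max(\gamma,1)\,\omega$.

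In (U), the function $p\varphi_E=\omega(h-I)$ has mean zero under $g$. In (C),
$$\mathbb E_f[p\varphi_E]-\mathbb E_r[p\varphi_E]=\mathbb E_f\varphi_E-(1-\kappa)\mathbb E_\nu\varphi_E=(a/\kappa-a)-(1-\kappa)a/\kappa=0,$$
and subtracting the common mean from $p\varphi_E$ changes $T(p\varphi_E)$ only by a constant. In either case, (3.2) and (1.4) give the bound. ∎

*Proof of (a).* – We show that domination forces one more orthogonality relation than (3.2). The argument uses test functions of vanishing energy, as in the recurrence criteria for admissibility of Brown [2].

Let $\psi_1=(p-\mathbb E_rp)/(\mathbb E_fp-\mathbb E_rp)$ and $\psi_0=1-\psi_1$. For $\chi\in L^2(g)$, the function $\chi-\mathbb E_f[\chi]\psi_1-\mathbb E_r[\chi]\psi_0$ has mean zero under both $f$ and $r$. Hence (3.2) yields, for every $h$,
$$\mathbb E[\Delta(h)T(\chi)]=\mathbb E[\Delta(h)Z(\chi)],\qquad Z(\chi)=\mathbb E_f[\chi]\,T(\psi_1)+\mathbb E_r[\chi]\,T(\psi_0).\tag{3.3}$$

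*Step 1: a bound on the weights.* Let $A_i=\mathbb I_{u_i\le\omega(z_i)}$. We claim that, for every bounded function $s$,
$$\mathbb E\sum_{i\le N}(nw_i-A_i)^2s(z_i)^2\le4n\,\mathbb E_f[qs^2].\tag{3.4}$$
Partition $\mathbb R^k$ into the dyadic cubes of side $2^{-j}$ contained in $[-j,j)^k$ and one remaining cell. Let $\zeta$ take a constant value $\pm1$ on each cell. Unbiasedness and domination give
$$\mathbb E[(n\delta(s\zeta))^2]\le n\,\mathbb E_f[s^2]+n^2(\mathbb E_f[s\zeta])^2.$$
Averaging over all choices of signs, with $H$ running over the cells,
$$\mathbb E\sum_H\Big(\sum_{i:\,z_i\in H}nw_is(z_i)\Big)^2\le n\,\mathbb E_f[s^2]+n^2\sum_H\Big(\int_Hsf\Big)^2 .$$
The last sum is at most $\|s\|_\infty^2\max_H\int_Hf$, which tends to zero as $j\to\infty$. Almost surely, the $z_i$ lie in distinct cells for large $j$. By Fatou's lemma,
$$\mathbb E\sum_i(nw_i)^2s(z_i)^2\le n\,\mathbb E_f[s^2].$$
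Unbiasedness and Lemma 1.2 show that $n\delta(ps^2)$ and $T(p^2s^2)$ both have mean $n\mathbb E_f[ps^2]$. Expanding the square, we get
$$\mathbb E\sum_i(nw_i-p(z_i))^2s(z_i)^2\le n\,\mathbb E_f[qs^2].$$
The same bound holds with $A_i$ in place of $nw_i$, since $\delta^{AR}$ is itself an unbiased dominating rule. The triangle inequality gives (3.4).

*Step 2: test functions.* The ratio $q/(1-\omega)=1/(\gamma\omega+1-\omega)$ lies between two positive constants, so $\mathbb E_f[1/q]=\infty$. The bounded functions
$$s_j=\frac{(q+1/j)^{-1}}{\mathbb E_f[(q+1/j)^{-1}]}$$
therefore satisfy
$$\mathbb E_f[s_j]=1,\qquad(\mathbb E_f[qs_j])^2\le\mathbb E_f[qs_j^2]\le\frac1{\mathbb E_f[(q+1/j)^{-1}]}\longrightarrow0 .$$
Since $\Delta(s_j)^2\le N\sum_i(nw_i-A_i)^2s_j(z_i)^2$, (3.4) shows that $\Delta(s_j)\to0$ in probability.

Furthermore, $\mathbb E_f[ps_j]\to1$ and $\mathbb E_r[ps_j]=(n/\bar t)\,\mathbb E_f[qs_j]\to0$, while $C(s_j)\to0$ in $L^2$ by (1.1). Thus
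$$G_j=Z(ps_j)-C(s_j)\longrightarrow T(\psi_1)\quad\text{in }L^2.$$
From $S(s_j)=T(ps_j)-C(s_j)$ and (3.3), we obtain
$$\mathbb E[S(s_j)\Delta(h)]=\mathbb E[G_j\Delta(h)]\qquad\text{for every }h.\tag{3.5}$$

*Step 3: the additional orthogonality.* Domination says that the quadratic form
$$Q(h)=\mathrm{var}(S(h))-\mathrm{var}(n\delta(h))=-2\mathbb E[S(h)\Delta(h)]-\mathbb E[\Delta(h)^2]$$
is nonnegative. By (3.5),
$$0\le Q(s_j)=-2\mathbb E[G_j\Delta(s_j)]-\mathbb E[\Delta(s_j)^2].$$
It follows that $\|\Delta(s_j)\|_2\le2\|G_j\|_2$. The sequence $\Delta(s_j)$ is thus bounded in $L^2$ and tends to zero in probability, so it tends to zero weakly in $L^2$. As $G_j$ converges strongly, $\mathbb E[G_j\Delta(s_j)]\to0$, and hence $Q(s_j)\to0$.

By (3.5) and weak convergence, the bilinear form associated with $Q$ satisfies
$$Q(h,s_j)=-\mathbb E[(S(h)+\Delta(h))\Delta(s_j)]-\mathbb E[G_j\Delta(h)]\longrightarrow-\mathbb E[T(\psi_1)\Delta(h)].$$
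On the other hand, $Q(h,s_j)^2\le Q(h)Q(s_j)\to0$. Therefore $\mathbb E[T(\psi_1)\Delta(h)]=0$.

Finally, $\mathbb E_r[p\varphi_R]=(nd/\bar t)\,\mathbb E_\nu[h-\beta]=0$, so $Z(p\varphi_R)$ is a multiple of $T(\psi_1)$. By (3.3), $\Delta(h)$ is orthogonal to $T(p\varphi_R)$, and (1.4) completes the proof. ∎

*Proof of (b).* – Suppose that $\gamma\in[1/2,2]$, which covers (U) and the stated range of $t$ in (C). Then $q\ge(1-\omega)/2$, so
$$\mathbb E_f\Big[\frac{\mathbb I_{q<\varepsilon}}q\Big]\le\Lambda(\varepsilon):=2\,\mathbb E_f\Big[\frac{\mathbb I_{1-\omega<2\varepsilon}}{1-\omega}\Big].$$
Because $D<\infty$, $\Lambda(\varepsilon)$ decreases to $0$ as $\varepsilon\downarrow0$. We have $1-\bar\alpha\le P_f(q<\varepsilon)\le\Lambda(\varepsilon)$, and the Cauchy–Schwarz inequality gives
$$\bar\alpha^2\mu^2=\big(\mathbb E_f[(1-\alpha)(h-I)]\big)^2\le\Lambda(\varepsilon)\,\mathbb E_f[q(h-I)^2]=\Lambda(\varepsilon)\,d(v+a^2).$$
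Consequently,
$$\mu^2\le2\Lambda(\varepsilon)(v+a^2)\qquad\text{whenever }\Lambda(\varepsilon)\le1/4.\tag{3.6}$$

*Setting (U).* Choose $\varepsilon_0\in(0,1]$ with $\Lambda(\varepsilon_0)\le1/4$, and take $\delta^E=\delta_\varepsilon$ with $\varepsilon=\min(\varepsilon_0,n^{-1/2})$. Here $\sigma^2-V_E=d(v+a^2)$, so (2.4) and (3.6) give
$$n\,\mathrm{var}(\delta^E)\le\sigma^2-e\,(1-2\Lambda(\varepsilon))(\sigma^2-V_E).$$
This proves domination for all $n$. By (2.3), it also proves (3.1) with $\eta_n=2\Lambda(\varepsilon)+1/(\varepsilon md)$.

*Setting (C).* As functions of $\gamma\in[1/2,2]$, both $d$ and $\kappa=\mathbb E_fp-\mathbb E_rp$ are continuous and positive, hence bounded away from zero. The ratio $n/t$ is bounded too. All $O(\cdot)$ terms below are uniform in $h$ and in this range of $t$.

Take $\varepsilon=n^{-1/4}$, with $n\geq 3$ so large that $\varepsilon\le\inf\kappa$ and $\Lambda(\varepsilon)\le1/4$. We extrapolate from two of the functions (2.2):
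$$\hat\kappa_i=1-\frac{1+n/t}{L}\sum_{l\in W_i}q(x_l),\qquad\lambda_i=\frac1{\max(\hat\kappa_i,\varepsilon)},\qquad\varphi_i=(1-\lambda_i)\varphi_i^1+\lambda_i\varphi_i^\varepsilon .\tag{3.7}$$
This requires only further sliding sums. For a random function $\xi$, write $\|\xi\|^2=\mathbb E[\mathbb E_\nu\xi^2]$. By Lemma 2.1, (1.3) and $\kappa\le1$, the estimator (2.1) satisfies
$$n\,\mathrm{var}(\delta)\le V_E+d\,\|\varphi_1-\varphi_E\|^2.\tag{3.8}$$
Put $F_\varepsilon=\varphi_1^\varepsilon-(h-I-\mu)$ and $F_1=\varphi_1^1-(h-\beta)$. Then
$$\varphi_1-\varphi_E=(1-\lambda_1)F_1+\lambda_1F_\varepsilon-\lambda_1\mu+(\lambda_1-1/\kappa)a.\tag{3.9}$$

In the notation of (2.5), $F_\varepsilon=-(1-c)(h-I-\mu)-c(b-I-\mu)$, the last term being absent if $J=0$. Since $\mu^2\le v+a^2$ by (3.6),
$$\mathbb E[\mathbb E_\nu F_\varepsilon^2\mid J]\le(1-c)^2\{v+(a-\mu)^2\}+c(1-c)v\le4(1-c)(v+a^2).$$
The same computation applies to $F_1$, with $a$ in place of $\mu$. By (2.3), both $\|F_1\|^2$ and $\|F_\varepsilon\|^2$ are at most $4(v+a^2)/(\varepsilon md)$. As $1\le\lambda_1\le1/\varepsilon$, the first two terms of (3.9) have norm $O(n^{-1/8})\sqrt{v+a^2}$.

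Next, $\hat\kappa_1$ has mean $\kappa$ and variance $O(1/n)$. Since $\varepsilon\le\kappa$, we have $|\lambda_1-1/\kappa|\le|\hat\kappa_1-\kappa|/(\kappa\varepsilon)$. So $\|\lambda_1-1/\kappa\|=O(n^{-1/4})$ and $\|\lambda_1\|=O(1)$. Using (3.6) for the third term of (3.9), we conclude that
$$\|\varphi_1-\varphi_E\|^2\le\eta_n(v+a^2),\qquad\eta_n=O\big(n^{-1/4}+\Lambda(n^{-1/4})\big).$$
Since $d(v+a^2)\le\sigma^2-V_E$, (3.8) gives (3.1).

Choose $n_0$ such that, for $n\ge n_0$, the above conditions on $n$ hold and $\eta_n\le1$. Then (3.1) implies domination. Define $\delta^E$ by (2.1) and (3.7) when $n\ge n_0$ and $t_0/2\le t\le2t_0$, and put $\delta^E=\delta_1$ otherwise. With $\eta_n=1$ for $n<n_0$, Proposition 2.2(i) covers the remaining cases. ∎

In setting (C), some dependence of $\delta^E$ on the problem cannot be avoided. Indeed, among formulas that work for all problems at once, as was the aim of [3], $\delta_1$ is optimal up to $2v/n^2$.

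**Corollary 3.2.** – *Fix $n$ and $t\ge1$. Suppose that a formula computes weights from $\rho$ and $(\omega(z_i),u_i)_{i\le N}$ alone, and that in setting (C) it is unbiased and dominating for every problem in every dimension. Then $n\,\mathrm{var}(\delta(h))\ge V_R$ for every problem and every $h$.*

*Proof.* – Such a formula is regular. Given a problem and $\tau\in(0,1)$, define a new problem on the three slabs $\mathbb R^k\times[j,j+1)$, $j=0,1,2$. On these slabs take, respectively,

- the proposal density $(1-\tau)g$, $\ \tau\rho g$, $\ \tau(1-\rho)g$;
- the acceptance function $\omega$, $\ 1$, $\ 0$;
- the integrand $h$, $\ 0$, $\ 0$.

The acceptance rate is still $\rho$, and now $D=\infty$. The new values of $d$ and $v$ are $(1-\tau)d$ and $v$. Theorem 3.1(a) thus bounds $n$ times the new variance from below by a quantity that tends to $V_R$ as $\tau\to0$.

Given the decisions, each of the $N$ points falls outside the first slab independently with probability $\tau$. Given which points do so, the law of the output does not depend on $\tau$. The second moment of the estimator is therefore a polynomial in $\tau$. Its coefficients are finite, by domination at $\tau=1/2$, and its value at $0$ is the second moment in the original problem. The mean is $(1-\tau)I$, so letting $\tau\to0$ proves the claim. ∎

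## 4. Size of the Gain.–

If $M>\sup f/g$, then $D<\infty$. Suppose instead that $\omega=1$ at finitely many points $x^*$, that near each of them $f\asymp1$ and $1-\omega(x)\asymp|x-x^*|^2$, and that $\omega$ is bounded away from one elsewhere. Then $D<\infty$ exactly when $|x|^{-2}$ is locally integrable, that is, when $k\ge3$.

**Example 4.1.** – For the Student $\mathcal T_3$ target and Cauchy proposal of [3], with $M=3\sqrt3/4$,
$$1-\omega(x)=\Big(\frac{x^2-1}{x^2+3}\Big)^2,$$
so $D=\infty$. In setting (U), for $h(x)=x$, the substitution $x=\sqrt3\tan\theta$ gives $\sigma^2=3$, $d=1/9$ and $v=15$. Hence
$$n\,\mathrm{var}(\delta_1)\le\frac43+\frac{30}n,$$
while every regular dominating rule has $n\,\mathrm{var}(\delta)\ge4/3$.

**Example 4.2.** – Take $f=\mathcal N_k(0,I_k)$, $g=\mathcal N_k(0,2I_k)$ and $M=2^{k/2}$, so that $\omega(x)=\exp(-|x|^2/4)$. Let $h(x)=|x|^2$ and $\bar\omega=\mathbb E_f[\omega]=(2/3)^{k/2}$. At $\gamma=1$,
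$$\sigma^2=2k,\qquad d=1-\bar\omega,\qquad da=\frac{k\bar\omega}3,\qquad\sigma^2-d(v+a^2)=\frac{k(k+8)\bar\omega}9,$$
and $\kappa=(\bar\omega-\rho)/(1-\rho)$ in (C). These formulas give the following values.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $V_R/\sigma^2$ | .610 | .519 | .441 | .375 |
| $V_E/\sigma^2$ in (U) | (.408) | (.370) | .333 | .296 |
| $V_E/\sigma^2$ in (C) | (.070) | (.074) | .074 | .071 |

**Table 4.1.** – Limiting variances relative to $\delta^{AR}$, with $t/t_0\to1$ in (C). No regular dominating rule can reach the values in parentheses. The first row is reached by $\delta_1$, and the remaining values by $\delta^E$.

In dimension four, with $\rho$ known, the limiting variance of $\delta^E$ for this integrand is smaller than the Rao–Blackwell bound $V_R$ by a factor of $5.32$. The same weights are unbiased and no worse than $\delta^{AR}$ for every $n$, every $t$ and every square integrable $h$.

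## Références bibliographiques

[1] A.N. Avramidis et J.R. Wilson, A splitting scheme for control variates, *Operations Research Letters*, 14, 1993, p. 187–198.

[2] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Annals of Mathematical Statistics*, 42, 1971, p. 855–903.

[3] G. Casella et C.P. Robert, *Recyclage dans les méthodes d'acceptation-rejet*, Technical report BU-1281-M, Cornell University, 1995.

[4] G. Casella et C.P. Robert, Rao-Blackwellisation of sampling schemes, *Biometrika*, 83, 1996, p. 81–94.

[5] G. Casella et C.P. Robert, Post-processing accept-reject samples: recycling and rescaling, *Journal of Computational and Graphical Statistics*, 7, 1998, p. 139–157.

[6] G. Deligiannidis, P.E. Jacob, E.M. Khribch et G. Wang, On importance sampling and independent Metropolis–Hastings with an unbounded weight function, arXiv:2411.09514.

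[7] A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae et Z. Tan, A theory of statistical models for Monte Carlo integration, *Journal of the Royal Statistical Society B*, 65, 2003, p. 585–618.

[8] X.-L. Meng et W.H. Wong, Simulating ratios of normalizing constants via a simple identity: a theoretical exploration, *Statistica Sinica*, 6, 1996, p. 831–860.

[9] A. Owen et Y. Zhou, Safe and effective importance sampling, *Journal of the American Statistical Association*, 95, 2000, p. 135–143.

[10] F. Perron, Beyond accept-reject sampling, *Biometrika*, 86, 1999, p. 803–813.

[11] Z. Tan, On a likelihood approach for Monte Carlo integration, *Journal of the American Statistical Association*, 99, 2004, p. 1027–1036.

[12] Z. Tan, Monte Carlo integration with acceptance-rejection, *Journal of Computational and Graphical Statistics*, 15, 2006, p. 735–752.

[13] D. Tarlow, K. Swersky, R.S. Zemel, R.P. Adams et B.J. Frey, Fast exact inference for recursive cardinality models, *Uncertainty in Artificial Intelligence*, 2012, arXiv:1210.4899.
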